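# A Likelihood-Ratio Proof for Boosting Conditional Probability Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm `Adacond` of Gutfreund, Kontorovich, Levy and Rosen-Zvi combines estimators of a conditional distribution, each with weighted average loss at most $\eta$. Their main theorem bounds, by an explicit product, the fraction of training examples on which the combined loss exceeds $\eta$. We prove this theorem, with the same bound and for the same norms, in a few lines. The weight update and the factors of the product turn out to be values of one function, a likelihood ratio of two coins. The theorem then follows from the AM–GM and triangle inequalities, with no normalizing constant to evaluate and no parameter to optimize. We also give a short common treatment of generalization for finite and infinite hypothesis classes.

## Introduction

A conditional probability estimator assigns to each instance $x$ a distribution over labels, meant to approximate the true conditional distribution $p^x$. Gutfreund et al. (2014), henceforth GKLR, study boosting when the training data are pairs $(X,p^X)$. Their algorithm repeatedly calls a base learner whose average loss $\epsilon_t$ in round $t$ is at most $\eta$, and returns a convex combination $h$ of the answers. They show that the fraction of examples with $\|h(X)-p^X\|>\eta$ is at most a product with one factor per round.

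In their proof this product is the end result of a calculation. We start from the product instead. Consider the likelihood ratio of a coin of bias $\eta$ against a coin of bias $\epsilon_t$, and allow the outcome to be any $u\in[0,1]$. At $u=\eta$, this ratio is the reciprocal of the $t$-th factor. When $u$ is the loss of an example, it is the algorithm's update for that example, up to a scale common to all examples. On this scale the total weight never grows, so few examples can become heavy.

**Main results** We give a self-contained proof of the main theorem of GKLR (Theorem 1, in both their numbering and ours).

The sections after that proof are supplementary, and it does not depend on them. They derive accuracy bounds for finite and infinite classes from one elementary statement (Theorem 3). For finite classes this improves the factor $k\log n$ in GKLR's Theorem 4 to $k+\log n$, where $k$ is the number of labels and $n$ is the sample size. For infinite classes it gives their Theorem 6 after a necessary correction of scale. For the output of `Adacond` over a finite class, the dependence on $k$ disappears (Corollary 4). We do not revisit their Theorems 7 and 8.

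**Related work** GKLR adapt the analysis of Freund and Schapire (1997). They bound the total weight above and below as a function of the update parameters, divide the two bounds, minimize, and substitute. The shortest earlier route we know is the normalizer method (Schapire et al. 1998; Schapire and Singer 1999). It applies here because `Adacond` reweights as AdaBoost with target margin $1-2\eta$ does, and the corresponding scalar bound is in (Rätsch and Warmuth 2005). That method expresses an exponential moment as a product of normalizers, bounds each by convexity, and evaluates the result at the chosen step size. Qian and Ge (2026) also use a product of normalizers, for vector-valued predictions aggregated by a median.

Our proof is still an exponential-weights argument, and its ingredients are classical. The AM–GM step is a form of the convexity estimate in (Hoeffding 1963) and in the papers above. Bounding a probability through a product of likelihood ratios is standard in sequential testing; see (Ramdas and Wang 2024). For $\eta=1/2$ and losses in $\{0,1\}$, our scaling is the familiar form of AdaBoost that divides weights by $2\epsilon_t$ or $2(1-\epsilon_t)$. Nock and Nielsen (2007) obtain a different algorithm for fractional losses by interpolating linearly between these two multipliers. We use the fact that geometric interpolation, for any $\eta$, gives both the update of `Adacond` and its bound.

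The supplementary results use Maurey's random sparsification (Pisier 1981), which Schapire et al. (1998) and GKLR also use, and the double-sample argument of Vapnik and Chervonenkis (1971).

## Preliminaries

The sample is $S=(X_i,p^{X_i})_{i=1}^n$, where each $p^x\in\mathbb R^k$ is a probability vector. We write $\Pr_S$ and $\mathbf E_S$ for probability and expectation over a uniformly chosen example. Logarithms are natural.

Fix a norm on $\mathbb R^k$. The loss of a hypothesis $f$ at $x$ is $\ell_f(x)=\|f(x)-p^x\|$. As in GKLR, losses lie in $[0,1]$. Given any distribution on $S$, an *$\eta$-base learner* returns a hypothesis whose mean loss under that distribution is at most $\eta$.

The weighted AM–GM inequality states that $a^ub^{1-u}\le ua+(1-u)b$ for $a,b>0$ and $u\in[0,1]$.

## The boosting algorithm

Figure 1 recalls the algorithm.

> Start with $w_i^1=1/n$. For $t=1,\dots,T$:
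>
> 1. Obtain $c_t$ from the base learner, using the distribution proportional to $w^t$. Write $\ell_t=\ell_{c_t}$.
> 2. Let $\epsilon_t=\sum_i w_i^t\,\ell_t(X_i)\big/\sum_i w_i^t$.
> 3. Let $\beta_t=\dfrac{(1-\eta)\epsilon_t}{\eta(1-\epsilon_t)}$ and $\alpha_t=\log(1/\beta_t)$.
> 4. Let $w_i^{t+1}=w_i^t\,\beta_t^{\,1-\ell_t(X_i)}$.
>
> Return $h=\frac1Z\sum_t\alpha_tc_t$, where $Z=\sum_t\alpha_t$.

Figure 1: The algorithm `Adacond` of GKLR.

As in GKLR, the run is assumed to be well defined, so $0<\epsilon_t\le\eta<1$ and $Z>0$. In particular, $\alpha_t\ge0$. The excluded cases are trivial. If $\epsilon_t=0$, then $c_t$ is exact on $S$ and can be returned. If $\eta=1$, no loss exceeds $\eta$. If $Z=0$, the bound below equals $1$.

### Bounding `Adacond`'s training error

**Theorem 1** (GKLR). *After $T$ rounds with an $\eta$-base learner, the output $h$ of* `Adacond` *satisfies*

$$\Pr_S\big[\|h(X)-p^X\|>\eta\big]\ \le\ B:=\prod_{t=1}^T\frac{\epsilon_t(1-\epsilon_t)}{((1-\eta)\epsilon_t)^{1-\eta}\,(\eta(1-\epsilon_t))^{\eta}}.$$

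*Proof.* Define

$$L_t(u)=\Big(\frac{\eta}{\epsilon_t}\Big)^{u}\Big(\frac{1-\eta}{1-\epsilon_t}\Big)^{1-u},\qquad M_t(x)=\prod_{s\le t}L_s(\ell_s(x)),\qquad M_0=1.$$

The $t$-th factor of $B$ is $1/L_t(\eta)$, and $L_t(u)=(\eta/\epsilon_t)\,\beta_t^{1-u}$.

By the second identity, $M_{t-1}$ is proportional to $w^t$ on the sample, so $\mathbf E_S[M_{t-1}\ell_t]=\epsilon_t\,\mathbf E_SM_{t-1}$. Hence AM–GM gives

$$\mathbf E_SM_t\ \le\ \mathbf E_S\Big[M_{t-1}\Big(\eta\,\frac{\ell_t}{\epsilon_t}+(1-\eta)\,\frac{1-\ell_t}{1-\epsilon_t}\Big)\Big]=\mathbf E_SM_{t-1},\tag{1}$$

and therefore $\mathbf E_SM_T\le1$.

On an example with $\ell_h>\eta$, the triangle inequality gives $\sum_t\alpha_t\ell_t\ge Z\ell_h>Z\eta$. On such an example,

$$B\,M_T=\prod_t\frac{L_t(\ell_t)}{L_t(\eta)}=\exp\Big(\sum_t\alpha_t(\ell_t-\eta)\Big)>1.\tag{2}$$

Thus $\Pr_S[\ell_h>\eta]\le\mathbf E_S[B\,M_T]\le B$. $\square$

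**Remark:** The earlier proofs carry a factor such as $1-(1-\epsilon_t)(1-\beta_t)$ through every round. They then combine it with a power of $\beta_t$ and convert the result into the stated bound. In (1) the factor is $\eta+(1-\eta)=1$, so there is nothing to carry or convert.

**Remark:** The exponential rate can also be read from $L_t$. With $\gamma_t=\eta-\epsilon_t$,

$$\log L_t(\eta)=\int_{\epsilon_t}^{\eta}\frac{\eta-u}{u(1-u)}\,du\ \ge\ 2\gamma_t^2,$$

so $B\le\exp(-2\sum_t\gamma_t^2)$. For $\eta\le1/2$ the denominator is at most $\eta(1-\eta)$. This gives GKLR's sharper estimate $B\le\exp\big(-\sum_t\gamma_t^2/(2\eta(1-\eta))\big)$.

## Generalization bounds

Now let the $X_i$ be independent draws from a distribution $D$, with $n\ge2$. Let $\mathcal H$ be a class of maps into the probability vectors on $k$ labels, and let $\operatorname{conv}(\mathcal H)$ be the set of their finite convex combinations. We make the customary measurability assumptions.

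In this section the norm is $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$. For probability vectors $\xi,\psi$ we have $\|\xi-\psi\|_{\rm TV}=\max_A(\xi(A)-\psi(A))$, where $A$ ranges over sets of labels. This identity lets us replace the Hilbert-space concentration used by GKLR with the scalar inequality of Hoeffding (1963): an average of $J$ independent $[0,1]$-valued variables exceeds its mean by more than $r$ with probability at most $e^{-2Jr^2}$.

An *$r$-cover* of a class on given points is a set of $\mathbb R^k$-valued maps such that each member of the class is within $r$ of one of these maps at all the points. Let $\mathcal N(r,\mathcal H,m)$ be the size of the smallest $r$-cover of $\mathcal H$, maximized over choices of $m$ points.

**Lemma 2.** *If $J=\lceil (k+\log m)/(2r^2)\rceil$, then $\mathcal N(2r,\operatorname{conv}(\mathcal H),m)\le\mathcal N(r,\mathcal H,m)^J$.*

*Proof.* Fix $m$ points and a smallest $r$-cover of $\mathcal H$ on them. Given $f\in\operatorname{conv}(\mathcal H)$, draw $J$ members of $\mathcal H$ independently according to the coefficients of $f$, and let $g$ be their average. For each point $x$ and label set $A$, the event $g(x)(A)-f(x)(A)>r$ has probability at most $e^{-k}/m$. There are at most $m2^k$ such events, so some draw avoids them all. That $g$ is within $r$ of $f$ at every point. Replacing its $J$ terms by their approximants in the cover moves it by at most a further $r$. So the averages of $J$ cover elements form a $2r$-cover. $\square$

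**Theorem 3.** *Let $0<\epsilon,\epsilon',\delta<1$ and $J=\lceil8(k+\log 2n)/\epsilon'^2\rceil$. With probability at least $1-\delta$, all $f\in\operatorname{conv}(\mathcal H)$ satisfy*

$$\Pr_D[\ell_f>\epsilon+\epsilon']<\Pr_S[\ell_f>\epsilon]+\Delta,\qquad \Delta=\sqrt{\frac2n\Big(J\log\mathcal N(\epsilon'/4,\mathcal H,2n)+\log\frac1\delta\Big)}.$$

*Proof.* Put $\Phi=\sup_f\big(\Pr_D[\ell_f>\epsilon+\epsilon']-\Pr_S[\ell_f>\epsilon]\big)$, and let $S'$ be an independent copy of $S$. By Lemma 2, $\operatorname{conv}(\mathcal H)$ has an $(\epsilon'/2)$-cover $G$ on $S\cup S'$ of size at most $K=\mathcal N(\epsilon'/4,\mathcal H,2n)^J$. Choose $G$ to depend only on the unordered pairs $\{X_i,X_i'\}$. If $g\in G$ approximates $f$, then

$$\Pr_{S'}[\ell_f>\epsilon+\epsilon']-\Pr_S[\ell_f>\epsilon]\ \le\ Y_g:=\Pr_{S'}[\ell_g>\epsilon+\epsilon'/2]-\Pr_S[\ell_g>\epsilon+\epsilon'/2].$$

Averaging over $S'$ gives $\Phi\le\mathbf E[\max_gY_g\mid S]$.

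Given the unordered pairs, $nY_g$ is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$. By Jensen's inequality,

$$\mathbf E\,e^{n\Delta\Phi}\le\mathbf E\sum_{g\in G}e^{n\Delta Y_g}\le K(\cosh\Delta)^n\le Ke^{n\Delta^2/2}.$$

Markov's inequality now gives $\Pr[\Phi\ge\Delta]\le Ke^{-n\Delta^2/2}=\delta$. $\square$

### Finite hypothesis classes

A finite class covers itself, so Theorem 3 holds with

$$\Delta=O\left(\sqrt{\frac1n\Big(\frac{(k+\log n)\log|\mathcal H|}{\epsilon'^2}+\log\frac1\delta\Big)}\right).$$

Since $k+\log n=O(k\log n)$, this implies Theorem 4 of GKLR.

### Infinite hypothesis classes

Here, and only here, we use the covering bound of Alon et al. (1997); see also (Anthony and Bartlett 1999, Theorem 12.8). It states that for $0<r<1$, a class $\mathcal F$ of $[0,1]$-valued functions has, on any $m$ points, a sup-norm $r$-cover whose size has logarithm $O(\operatorname{fat}_{r/4}(\mathcal F)\log^2(2m/r))$. Here $\operatorname{fat}$ denotes the fat-shattering dimension.

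Apply this to each coordinate class $\mathcal H_j$ with $r=\epsilon'/(2k)$. The product of the $k$ covers is an $(\epsilon'/4)$-cover of $\mathcal H$. Thus Theorem 3 holds with

$$\Delta=O\left(\sqrt{\frac1n\Big(\frac{dk(k+\log n)}{\epsilon'^2}\log^2\frac{nk}{\epsilon'}+\log\frac1\delta\Big)}\right),\qquad d=\max_j\operatorname{fat}_{\epsilon'/(8k)}(\mathcal H_j).$$

**Remark:** Theorem 6 in the conference version of GKLR defines $d$ at scale $\epsilon'/32$, although its proof covers the coordinates at scale $\epsilon'/(8k)$. With that definition the statement fails. Take $k=256$, $\epsilon=1/4$ and $\epsilon'=1/2$. Let $\xi$ and $\psi$ be uniform on complementary halves of the labels, let $D$ be uniform on $[0,1]$, and let $p^x=\xi$ for all $x$. Let $\mathcal H$ consist of the maps equal to $\xi$ on a finite set and to $\psi$ elsewhere. Every coordinate lies in $\{0,1/128\}$, so $\operatorname{fat}_{1/64}(\mathcal H_j)=0$. Yet for every sample, some member of $\mathcal H$ has loss $0$ on the sample and loss $1$ almost everywhere.

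## Dimension-free bounds

The proof of Theorem 1 controls more than the loss of $h$. Put $\bar\ell=\frac1Z\sum_t\alpha_t\ell_t$, so that $\ell_h\le\bar\ell$. Inequality (2) holds whenever $\bar\ell>\eta$, and therefore

$$\Pr_S[\bar\ell>\eta]\le B.\tag{3}$$

Since $\bar\ell$ is a convex combination of scalar functions, a margin bound in the style of Schapire et al. (1998) applies to it whatever the number of labels. Qian and Ge (2026) make a similar reduction for median aggregation.

**Corollary 4.** *Take any norm for which losses lie in $[0,1]$, and suppose the base learner returns members of a fixed finite class $\mathcal H$. For $0<\epsilon',\delta<1$, with probability at least $1-\delta$ the output of* `Adacond` *satisfies*

$$\Pr_D[\ell_h>\eta+\epsilon']<B+O\left(\sqrt{\frac1n\Big(\frac{\log n\,\log|\mathcal H|}{\epsilon'^2}+\log\frac1\delta\Big)}\right).$$

*Proof.* Apply Theorem 3 with $\epsilon=\eta$ to the two-label class $\{(\ell_c,1-\ell_c):c\in\mathcal H\}$ and the constant target $(0,1)$. The convex hull of this class contains $(\bar\ell,1-\bar\ell)$, whose total variation loss is $\bar\ell$. Now use (3) and $\ell_h\le\bar\ell$. $\square$
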